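# The radius of stable convergence of restarted DIIS and of the forward projected Broyden method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DIIS with unlimited history, restarted by the test of Gay and Schnabel: the history is discarded when the sine of the angle between the newest residual difference and the span of the older ones falls below $1/\tau$. For $\xi$-contractions with Lipschitz derivative in dimension $D$, and in exact arithmetic, we ask how small the first residual must be to guarantee *stable* convergence, in which no residual exceeds a fixed multiple of the first. For $\xi<1/2$ and large $\tau$, this worst-case radius has the exact order $\tau^{-3}$ in every dimension $9\le D\le\infty$. For $1/2\le\xi<1$, its infimum over all dimensions is $\tau^{-3\kappa(\xi)+o(1)}$, with an explicit exponent that exceeds $3$ when $\xi>1/2$. In contrast, for $\tau\ge8/\xi$ and $3\le D<\infty$, the forward projected Broyden method with the analogous test can break down or cycle from a residual of size $64\,\tau^{1-D}/\xi$. This order is exact for $\xi<1/2$. We also disprove a conjecture of Rohwedder and Schneider on the nonlinear error term of DIIS.

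**Mathematics Subject Classification (2020).** 65H10; 65B99; 65J15.

**Keywords.** DIIS, Anderson acceleration, Broyden's method, restarts, GMRES, lower bounds.

## 1. Introduction

Pulay's DIIS method [12], also known as Anderson acceleration [1], solves an equation $g(x^*)=0$ by combining previous steps of the basic iteration $x\mapsto x-g(x)$. Rohwedder and Schneider [14] identify it with the reverse form of the projected Broyden method of Gay and Schnabel [5]. The forward form is also called type-I Anderson mixing [4] and underlies the KAIN solver [7]. Practical comparisons favour sometimes one form and sometimes the other [5, 7, 10].

Both methods need protection against almost linearly dependent differences. Gay and Schnabel compare each new difference with the span of the *older* ones and restart if the sine of the angle is less than $1/\tau$. This test is a by-product of the Gram–Schmidt process. However, $D$ unit vectors that pass it may have a singular value of order $\tau^{1-D}$, and the estimates in [5] depend exponentially on $D$. Theorem 5.2 of [14] is independent of the dimension. It assumes that each difference is separated from the span of *all* the others, and that the Jacobian is close to the identity, depending on $\tau$. We ask how much of this independence survives under the original test and for an arbitrary contraction factor $\xi<1$.

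Later analyses also control the conditioning of the whole history. Toth and Kelley [15] assume bounded coefficients. Chupin, Dupuy, Legendre and Séré [3] remove this assumption by a related restart test, applied to differences from the oldest stored residual. Their radius is a power of the restart parameter with an exponent proportional to the dimension. The constants of Pollock and Rebholz [11], who compare each difference with the newer ones, grow exponentially with the length of the history. Wei, Bao, Liu and Yang [17] treat both forms with a bounded history. Zhang, O'Donoghue and Boyd [18] combine the test of [5] with regularization and a further safeguard. Examples against global convergence of DIIS with a fixed window are given in [9, 13].

We will show that the two forms behave very differently, see Figure 1.

| method | contraction factor | dimension | radius of stable convergence |
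|---|---|---|---|
| DIIS | $0<\xi<1/2$ | $9\le D\le\infty$ | $\asymp\tau^{-3}$ |
| DIIS | $1/2\le\xi<1$ | $D=\infty$ | $\tau^{-3\kappa(\xi)+o(1)}$ |
| forward | $0<\xi<1/2$ | $3\le D<\infty$ | $\asymp\tau^{1-D}$ |
| forward | $0<\xi<1$ | $D=\infty$ | $0$ |

*Figure 1: Worst-case radii (Definition 2.2) for large $\tau$. Implied constants do not depend on $\tau$ or $D$. The function $\kappa$ is defined in Section 3.1.*

Section 2 fixes the notation. In Section 3, we prove that DIIS converges on a neighbourhood independent of the dimension, although its least squares problems may become arbitrarily ill-conditioned. The reason is that an amplified nonlinear error pushes the next difference towards the span of the older ones, where the test detects it. Section 4 contains matching examples, together with a counterexample to the conjecture stated after Theorem 5.4 of [14]. In Section 5, we show that for the forward method the exponential dependence on $D$ really occurs.

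## 2. Notations and basic facts about the restarted methods

Throughout, $V$ is a real Hilbert space of dimension $D\le\infty$, and $0<\xi<1<\tau$.

**Assumptions and Notations 2.1.** *The class $\mathcal F_\xi$ consists of the maps $g=\mathrm{id}-G:V\to V$, with root $x^*$, for which there is a linear operator $N$ with $\|N\|\le\xi$ such that for all $x,x'\in V$*

$$\|G(x)-G(x')\|\le\xi\|x-x'\|,\tag{2.1}$$

$$\|G(x)-G(x')-N(x-x')\|\le\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x-x'\|.\tag{2.2}$$

*We put $J=I-N$. We call $g$ smooth if $G\in C^\infty$, $\|G'\|\le\xi$ and $\|G''\|\le1$; this implies (2.1) and (2.2).*

The constant $1$ in (2.2) is a normalization, achieved by rescaling $x$ and $g$. Locally defined maps with Lipschitz derivative and $\|I-g'(x^*)\|<\xi$ are also covered: compose the nonlinear remainder with the metric projection onto a small ball around $x^*$. We will often use that

$$(1-\xi)\|x-x'\|\le\|g(x)-g(x')\|\le2\|x-x'\|.\tag{2.3}$$

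Within a cycle, that is, between two restarts, we number the iterates from $0$ and write

$$g_j=g(x_j),\qquad s_j=x_{j+1}-x_j,\qquad y_j=g_{j+1}-g_j,$$

$$S_k=\operatorname{span}\{s_j\mid j<k\},\qquad Y_k=\operatorname{span}\{y_j\mid j<k\}.$$

The orthogonal projectors onto $S_k$ and $Y_k$ are $P_k$ and $Q_k$.

---

*Figure 2: One cycle of restarted DIIS and of the restarted forward method.*

Given $x_0$, loop over $k=0,1,\dots$:

1. Terminate if $g_k=0$.
2. Find $\theta_0,\dots,\theta_k$ with sum $1$ such that $\bar g_k=\sum\theta_ig_i$ is orthogonal to $Y_k$ (DIIS) or to $S_k$ (forward method).
3. Let $\bar x_k=\sum\theta_ix_i$ and $x_{k+1}=\bar x_k-\bar g_k$.
4. Let $\tau_k=\|y_k\|/\operatorname{dist}(y_k,Y_k)$ (DIIS) or $\tau_k=\|s_k\|/\operatorname{dist}(s_k,S_k)$ (forward method), with $\tau_k=\infty$ if the distance is zero.
5. If $\tau_k>\tau$, begin a new cycle from $x_{k+1}$.

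---

For DIIS, step 2 is the usual least squares problem and has a unique solution. The forward method *breaks down* if step 2 has no unique solution.

**Definition 2.2.** *(Radius of stable convergence)* Fix $M\ge1$. The radius $\varepsilon_{\rm DIIS}$ is the supremum of all $\epsilon\ge0$ with the following property: for every $g\in\mathcal F_\xi$ and every $x_0$ with $\|g(x_0)\|\le\epsilon$, restarted DIIS is well defined, converges to $x^*$, and has all residual norms bounded by $M\|g(x_0)\|$. The radius $\varepsilon_{\rm fwd}$ of the forward method is defined in the same way. □

By (2.2) and (2.3), the nonlinear error in a single difference satisfies

$$\|Js_j-y_j\|\le e_j\min\{\|s_j\|,\|y_j\|\},\qquad e_j:=\frac{\max\{\|g_j\|,\|g_{j+1}\|\}}{(1-\xi)^2}.\tag{2.4}$$

The next lemma is the standard estimate for the accumulation of these errors, and the source of the exponential constants. We write $\|A\|_k$ for the norm of the restriction of an operator $A$ to $Y_k$, and $\Theta_k=\tau_0\cdots\tau_k$. Note that $\tau_0=1$.

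**Lemma 2.3.** *In DIIS, let $y_0,\dots,y_k$ be linearly independent, and let $A$ be linear on $Y_{k+1}$ with $\|Ay_j\|\le a_j\|y_j\|$. Then*

$$\|A\|_{k+1}\le\tau_k(\|A\|_k+a_k),\qquad \|A\|_{k+1}\le\Theta_k\sum_{j\le k}a_j.$$

*The same holds for the forward method, with $s_j,S_k$ in place of $y_j,Y_k$.*

*Proof.* Write $y=p+p'$ with $p\in Y_k$ and $p'$ a multiple of $y_k$. If both are nonzero, the sine of the angle between them is at least $1/\tau_k$. Hence $\|p\|,\|p'\|\le\tau_k\|y\|$ in all cases. This gives the first inequality, and the second follows by induction. □

## 3. Convergence of DIIS independently of the dimension

### 3.1. The exponent and the convergence theorem

For $0<r<1$ and $\kappa\ge1$, let

$$t_\xi(r)=\frac{\xi-r^2}{(1-\xi)r},\qquad
\Lambda(\xi,\kappa)=\sup_{0<r<1}r^\kappa t_\xi(r)=\frac{2\xi}{(1-\xi)(\kappa+1)}\Big(\frac{\xi(\kappa-1)}{\kappa+1}\Big)^{(\kappa-1)/2}.$$

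The function $\Lambda$ is continuous. It decreases strictly in $\kappa$, from $\Lambda(\xi,1)=\xi/(1-\xi)$ to $0$. We put $\kappa(\xi)=1$ for $\xi\le1/2$. For $\xi>1/2$, we define $\kappa(\xi)>1$ by $\Lambda(\xi,\kappa(\xi))=1$. For example, $\kappa(3/4)=2$.

**Theorem 3.1.** *(Linear convergence of restarted DIIS)*

(i) *Let $\kappa\ge1$ satisfy $\Lambda(\xi,\kappa)<1$; for $\xi<1/2$ one may take $\kappa=1$. There are $c>0$ and $q<1$, depending only on $\xi$ and $\kappa$, such that the following holds for all $D\le\infty$, $\tau>1$ and $g\in\mathcal F_\xi$. If $\|g(x_0)\|\le c\,\tau^{-3\kappa}$, then the iterates of restarted DIIS, numbered consecutively through all cycles, satisfy*

$$\|g(x_n)\|\le q^n\|g(x_0)\|.\tag{3.1}$$

(ii) *Any $q\in(\xi,1)$ can be prescribed in (3.1), with $\kappa$ and $c$ depending only on $\xi$ and $q$.*

The proof needs two lemmas. The first shows that nonlinear errors are amplified by at most about $\tau^3$. The second shows that substantial progress must have been made before they matter.

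### 3.2. The amplification of nonlinear errors

Consider a cycle in which $\tau_0,\dots,\tau_{m-1}\le\tau$, where $m\ge1$, and in which $x_{m+1}$ is computed. Let $v_0,\dots,v_{m-1}$ be the orthonormal Gram–Schmidt vectors of $y_0,\dots,y_{m-1}$, and put $\alpha_j=\langle g_0,v_j\rangle$. Define $B,E:Y_m\to V$ by

$$By_j=s_j-y_j,\qquad E=JB-N.$$

Then $Ey_j=Js_j-y_j$, which is bounded by (2.4). Since $g_k-g_0\in Y_k$, the DIIS step reads

$$x_{k+1}=x_k-g_k-BQ_kg_k=x_0-g_0-BQ_kg_0\qquad(k\le m),$$

cf. [14, Theorem 3.2]. Subtracting consecutive steps gives

$$s_{j+1}=-\alpha_jBv_j\qquad(j\le m-1).\tag{3.2}$$

For $j\le m-2$ we have $y_{j+1}\ne0$, and hence $\alpha_j\ne0$. We may therefore define $H:Y_{m-1}\to Y_m$ by

$$Hv_j=-y_{j+1}/\alpha_j.$$

It satisfies $HY_j\subset Y_{j+1}$. For linear problems, $H$ is the Arnoldi matrix of $N$, in accordance with the equivalence of DIIS and GMRES [14, 16]. A related matrix is used for nonlinear problems in [17].

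By (3.2), $(I+B)H=B$. Since $J(I+B)=I+E$, the following identities hold on $Y_{m-1}$:

$$(I+B)(I-H)=I,\qquad H=JB-EH=N+E-EH,\qquad BH=NB+EH.\tag{3.3}$$

The operator $E$ may be large, but $EH$ will be small. To exploit this, fix $\eta>0$ with $\rho:=\xi+2\eta<1$. For $y\in Y_m$ and $0\le k\le m-1$, put

$$|y|=\|By\|+\eta\|y\|,\qquad \omega_k=\min\{\,|y|\ :\ y\in y_0+(I-H)Y_k\}.$$

**Lemma 3.2.** *Suppose that $e:=\sum_{j<m}e_j$ satisfies $6\tau^2e\le\eta\rho$. Then*

(i) *$\|Hv_j\|\le3\tau^2$ for $j\le m-2$, and $\|EH\|\le\eta\rho/2$;*

(ii) *$\omega_{k+1}\le\rho\,\omega_k$ for $k\le m-2$;*

(iii) *$\|g_{m+1}\|\le C\,m\,\tau^3\omega_{m-1}$, where $C$ depends only on $\xi$ and $\eta$.*

*Proof.* (i) Assume $m\ge2$, as there is nothing to prove otherwise. Let $L=\max_j\|Hv_j\|$. Each $Hv_j$ is a multiple of $y_{j+1}$, so (2.4) gives $\|EH\|\le eL$. The test for $y_{j+1}$ gives

$$\|Hv_j\|\le\tau\operatorname{dist}(Hv_j,Y_{j+1}).$$

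Moreover, $v_j\in\tau_jy_j/\|y_j\|+Y_j$ and $HY_j\subset Y_{j+1}$. With (3.3), we obtain

$$\|Hv_j\|\le\tau^2\frac{\|Hy_j\|}{\|y_j\|}\le\tau^2(\xi+e_j+eL)\le\tfrac32\tau^2+\tfrac12L.$$

Thus $L\le3\tau^2$ and $\|EH\|\le3\tau^2e\le\eta\rho/2$.

(ii) For $y\in Y_{m-1}$, the identities (3.3) give

$$|Hy|\le(\xi+2\eta)\|By\|+(1+\eta)\|EH\|\,\|y\|\le\rho|y|.$$

If $y\in y_0+(I-H)Y_k$, then $y\in Y_{k+1}$, and so $Hy=y-(I-H)y$ lies in $y_0+(I-H)Y_{k+1}$. This proves (ii).

(iii) Let $y=y_0+(I-H)u$ with $u\in Y_{m-1}$ attain $\omega_{m-1}$, and put $w=(I+B)y$. Then $\|w\|\le\omega_{m-1}/\eta$. By (3.3) and $s_0=-g_0$, we have $w=u-g_0$. Therefore

$$g_m=g_0+y_0-HQ_{m-1}g_0=-By+HQ_{m-1}w,\qquad \alpha_{m-1}=-\langle w,v_{m-1}\rangle.$$

By (i), $\|H\|\le3m\tau^2$, so $\|g_m\|\le Cm\tau^2\omega_{m-1}$. From $JB=H+EH$ we also get $\|B\|_{m-1}\le Cm\tau^2$. Since $\|By_{m-1}\|\le\|y_{m-1}\|/(1-\xi)$, Lemma 2.3 yields $\|B\|_m\le Cm\tau^3$. Finally, (2.3) and (3.2) give

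$$\|g_{m+1}\|\le\|g_m\|+2|\alpha_{m-1}|\,\|B\|_m\le Cm\tau^3\omega_{m-1}.\qquad\square$$

### 3.3. Small angles force progress

The next lemma bounds the product of the test quantities in terms of the residual reduction factors of GMRES for $I-H$.

**Lemma 3.3.** *Let $1\le k\le m-1$ and suppose that $\|H\|_k\le\rho$. Put $R_j=\operatorname{dist}(v_0,(I-H)Y_j)$. Then $r_j:=R_j/R_{j-1}$ lies in $(0,\rho]$ for $1\le j\le k$, and*

$$\Theta_k\le(1-\rho)^{-1/2}\prod_{j=1}^kt_\rho(r_j).\tag{3.4}$$

*Proof.* For $j<k$, let $h_j=\langle Hv_j,v_{j+1}\rangle\ne0$. Then $\tau_{j+1}=\|Hv_j\|/|h_j|\le\rho/|h_j|$.

For $j\le k$, the space $(I-H)Y_j$ is a hyperplane in $Y_{j+1}$. Let $\psi_j\in Y_{j+1}$ be a unit normal, with $\psi_0=v_0$. The hyperplanes are nested, so the signs can be chosen such that

$$\psi_j=r_j\psi_{j-1}+p_jv_j,\qquad r_j\ge0,\qquad r_j^2+p_j^2=1.$$

Here $r_j>0$, because $v_j$ is not orthogonal to $(I-H)v_{j-1}$. Since $R_j=\langle\psi_j,v_0\rangle=r_1\cdots r_j$, these are the numbers $r_j$ of the statement. Moreover,

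$$r_j=\langle\psi_j,\psi_{j-1}\rangle=\langle\psi_j,H\psi_{j-1}\rangle\le\rho.$$

We put $r_0=0$, $p_0=1$ and $\psi_{-1}=0$.

Fix $j<k$ and let $\mu=\langle\psi_j,Hv_j\rangle$. Applying $H$ to $\psi_{j-1},v_j$ and taking the components along $\psi_j,v_{j+1}$ gives the matrix

$$A=\begin{pmatrix}r_j&\mu\\0&h_j\end{pmatrix},\qquad\|A\|\le\rho.$$

The conditions $\det(\rho^2I-A^TA)\ge0$ and $\psi_{j+1}\perp(I-H)v_j$ read

$$\mu^2\le(\rho^2-r_j^2)(1-h_j^2/\rho^2),\qquad r_{j+1}(p_j-\mu)=p_{j+1}h_j.\tag{3.5}$$

Define $u_i\ge0$, and for $i\ge1$ also $w_i\ge0$, by

$$\cosh u_i=\sqrt{\frac{1-r_i^2}{1-\rho^2}},\quad\sinh u_i=\sqrt{\frac{\rho^2-r_i^2}{1-\rho^2}},\quad\cosh w_i=\frac{\rho\cosh u_i}{r_i},\quad\sinh w_i=\frac{\sinh u_i}{r_i}.$$

Write $\rho/|h_j|=\cosh\vartheta$ with $\vartheta\ge0$. Then (3.5) implies

$$\cosh u_j\le\sinh u_j\tanh\vartheta+\frac{\cosh w_{j+1}}{\cosh\vartheta}.$$

This says that $\cosh(\vartheta-u_j)\le\cosh w_{j+1}$, so $\vartheta\le u_j+w_{j+1}$. By the Cauchy–Schwarz inequality,

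$$\tau_{j+1}\le\cosh(u_j+w_{j+1})=\frac{\rho\cosh u_j\cosh u_{j+1}+\sinh u_j\sinh u_{j+1}}{r_{j+1}}\le\frac{\sqrt{\phi_j\phi_{j+1}}}{r_{j+1}},$$

where $\phi_i=\rho\cosh^2u_i+\sinh^2u_i=(\rho-r_i^2)/(1-\rho)$. Multiply over $j<k$, and use $\phi_i/r_i=t_\rho(r_i)$ for $i\ge1$ and $\phi_0/\phi_k\le1/(1-\rho)$. This gives (3.4). □

*Proof of Theorem 3.1.* Let

$$\lambda=\sup_{0<r\le\rho}r^\kappa t_\rho(r)\le\min\Big\{\Lambda(\rho,\kappa),\frac{\rho^\kappa}{1-\rho}\Big\},\qquad q_0=\max\{\rho,\lambda^{1/\kappa}\}.$$

We choose the parameters so that $q_0<q<1$. In case (i), we take $\eta$ small and then pick $q$. In case (ii), we take $\rho<q$ and then $\kappa$ large. Below, constants depend only on $\xi,\eta,\kappa,q$, and $c$ is sufficiently small in terms of them.

It suffices to prove (3.1) within one cycle, since the next cycle then starts with a smaller residual. Let $\epsilon=\|g_0\|\le c\tau^{-3\kappa}$. By (2.1), $\|g_1\|\le\xi\epsilon$. Suppose that $\|g_j\|\le q^j\epsilon$ for $j\le m$, where $m\ge1$, and that the cycle goes on to compute $x_{m+1}$. Then $e\le C_0\epsilon$ with $C_0=(1-\xi)^{-2}(1-q)^{-1}$. Hence Lemma 3.2 applies, and Lemma 2.3 gives

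$$\|E\|_{k+1}\le C_0\epsilon\,\Theta_k\qquad(k\le m-1).\tag{3.6}$$

*Case 1: $C_0\epsilon\,\Theta_{m-1}\le\eta$.* Then $\|E\|\le\eta$ and $\|B\|\le C$, so $s_m=-g_m-BQ_mg_m$ has norm at most $C\|g_m\|$. We have

$$g_{m+1}=N(I-Q_m)g_m-EQ_mg_m-(Js_m-y_m).$$

By (2.2), it follows that $\|g_{m+1}\|\le(\xi+\eta+C\epsilon)\|g_m\|\le q\|g_m\|$.

*Case 2: there is a smallest $k\le m-1$ with $C_0\epsilon\,\Theta_k>\eta$.* Since $\Theta_0=1$, we have $k\ge1$. By (3.6), $\|E\|_k\le\eta$. Thus $\|H\|_k\le\rho$ by (3.3) and Lemma 3.2(i). In (3.4), use $t_\rho(r_j)\le\lambda r_j^{-\kappa}$ for $j<k$ and $t_\rho(r_k)\le C/r_k$. This gives

$$R_k\Theta_k\le C\lambda^kR_{k-1}^{1-\kappa}.$$

Since $B=J^{-1}(N+E)$, we have $|y|\le C\|y\|$ on $Y_k$ and $|y|\le C\epsilon\,\Theta_k\|y\|$ on $Y_{k+1}$. As $\|y_0\|\le2\epsilon$, we conclude that

$$\omega_{k-1}\le C\epsilon R_{k-1},\qquad\omega_k\le C\epsilon^2\Theta_kR_k\le C\epsilon^2\lambda^kR_{k-1}^{1-\kappa}.$$

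Hence $\omega_k^\kappa\le\omega_k\,\omega_{k-1}^{\kappa-1}\le C\epsilon^{\kappa+1}\lambda^k$. Parts (ii) and (iii) of Lemma 3.2 now give

$$\|g_{m+1}\|\le C\,m\,\tau^3\epsilon^{1+1/\kappa}q_0^{\,m-1}\le C\,c^{1/\kappa}\,m\,q_0^{\,m-1}\epsilon\le q^{m+1}\epsilon.$$

The last step holds for small $c$ independently of $m$, because $m(q_0/q)^m$ is bounded. This completes the induction. □

## 4. Sharpness of the estimates for DIIS

### 4.1. The exact exponent

**Theorem 4.1.** *(Radius of stable convergence of DIIS)*

*Let $0<\xi<1$ and $M\ge1$. Let either $\kappa=1$, or $\kappa>1$ and $\Lambda(\xi,\kappa)>1$. There is $C=C(\xi,\kappa,M)$ such that for each $\tau\ge C$ there are a smooth $g\in\mathcal F_\xi$ and a starting value with $\|g(x_0)\|\le C\tau^{-3\kappa}$ for which the first cycle of DIIS produces a residual larger than $M\|g(x_0)\|$. Any dimension $D\ge9$ suffices if $\kappa=1$, and any $D\ge C\log\tau$ suffices otherwise.*

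*Together with Theorem 3.1, this gives:*

(i) *If $\xi<1/2$, then $\varepsilon_{\rm DIIS}\asymp\tau^{-3}$ for large $\tau$, uniformly in $9\le D\le\infty$.*

(ii) *For every $\xi\in(0,1)$ and $D=\infty$, we have $\varepsilon_{\rm DIIS}=\tau^{-3\kappa(\xi)+o(1)}$ as $\tau\to\infty$. The same holds for the infimum over all finite $D$.*

As in the GMRES examples of [2], we build an operator that produces a prescribed run. We use the following frames, which are familiar from Kahan's triangular matrices [8] and from the isometric Arnoldi process [6].

Let $f_1,\dots,f_n,z$ be orthonormal, let $\sigma_1,\dots,\sigma_n\in(0,1]$, and put $c_j=\sqrt{1-\sigma_j^2}$. Define

$$z_n=z,\qquad z_{j-1}=c_jf_j+\sigma_jz_j,\qquad v_j=\sigma_jf_j-c_jz_j,\qquad v_0=z_0.\tag{4.1}$$

For each $j$, the systems $v_0,\dots,v_j$ and $f_1,\dots,f_j,z_j$ are orthonormal bases of the same space. Moreover,

$$f_j=\sigma_jv_j+c_jz_{j-1},\qquad z_j=\sigma_jz_{j-1}-c_jv_j,\qquad\langle v_0,z\rangle=\sigma_1\cdots\sigma_n.\tag{4.2}$$

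In the next lemma and its proof, $\lesssim$ and $\asymp$ refer to constants depending only on $\delta$ and $\xi$.

**Lemma 4.2.** *For $0<\delta<\xi$ there is $c>0$ with the following property. Let $0<r<\delta$, $t=t_\delta(r)$ and $k\ge1$ satisfy*

$$\tau\ge1/c,\qquad t\le\tau,\qquad t^{-k}\le c,\qquad r^k\tau^2\le c,$$

*and let $D\ge k+6$. Then there are a smooth $g\in\mathcal F_\xi$ with $x^*=0$ and a starting value $x_0$ such that the first cycle of DIIS reaches $x_{k+6}$, and*

$$\|x_0\|\asymp t^{-k},\qquad\|x_{k+5}\|\lesssim r^k\tau^2\|x_0\|,\qquad\|x_{k+6}\|\asymp r^k\tau^3\|x_0\|.\tag{4.3}$$

*Proof.* We may assume $D=k+6$, putting $G=0$ on any additional orthogonal summand.

*Step 1: a linear model.* Let $n=k+5$ and $\sigma=2/\tau$. Note that $t>1$. Use the frames (4.1) with

$$\sigma_1=\dots=\sigma_k=1/t,\qquad(\sigma_{k+1},\dots,\sigma_{k+5})=(\sigma,\sigma,1,\sigma,1/\sqrt2).$$

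Define $T$ on the basis $v_0,\dots,v_k,f_{k+1},\dots,f_n$ by

$$Tv_j=-\delta f_{j+1}\quad(0\le j\le k),\qquad Tf_j=-\delta f_{j+1}\quad(k<j<n),\qquad Tf_n=0.$$

The range of $T$ lies in $z^\perp$. The vectors $Tf_1,\dots,Tf_{n-1}$ are orthogonal and have length $\delta$. Hence $N:=T(I-zz^T)$ has norm $\delta$, and $I-T$ is invertible.

Put $w_j=Tz_j$. Then $\|w_k\|=\delta$ and $w_k\in\operatorname{span}\{f_1,\dots,f_{k+1}\}$. For $k<j<n$,

$$Tv_j=-\frac{\delta f_{j+1}+c_jw_{j-1}}{\sigma_j},\qquad w_j=\frac{w_{j-1}+c_j\delta f_{j+1}}{\sigma_j}.\tag{4.4}$$

Inductively $w_{j-1}\in\operatorname{span}\{f_1,\dots,f_j\}$, and so

$$\delta^2+\|w_j\|^2=2\delta^2(\sigma_{k+1}\cdots\sigma_j)^{-2}\qquad(k\le j<n).\tag{4.5}$$

Since $Tz=w_{n-1}/\sigma_n$, (4.2) gives

$$\|(T-N)v_0\|=\langle v_0,z\rangle\|Tz\|\le2t^{-k}.\tag{4.6}$$

We first run DIIS on $\tilde g(x)=(I-T)x$ from $x_0=\epsilon(I-T)^{-2}v_0$, where $\epsilon>0$ is chosen in Step 4. Until then, $g_j$ denotes $\tilde g(x_j)$. We have $y_0=-\epsilon v_0$ and

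$$g_1=Tg_0=g_0-\epsilon v_0=:\sum_{j=1}^n\gamma_jf_j.$$

*Step 2: the coefficients $\alpha_j=\langle g_0,v_j\rangle$.* Let $p=\sum_{j\le k}\gamma_jf_j$. For $0\le j\le k$, put $a_j=\langle\epsilon v_0+p,v_j\rangle$ and $b_j=\langle p,z_j\rangle$. Then $b_k=0$ and $a_0-b_0=\epsilon$. The equation $g_1=Tg_0$ says that

$$\gamma_{j+1}=-\delta a_j\quad(0\le j\le k),\qquad\gamma_{j+1}=-\delta\gamma_j\quad(k<j<n).$$

With (4.1), we obtain for $1\le j\le k$

$$-\delta a_{j-1}=t(a_j+c_1b_j),\qquad b_{j-1}=t(c_1a_j+b_j).\tag{4.7}$$

Therefore $\delta^2a_{j-1}^2-b_{j-1}^2=a_j^2-b_j^2$. By downward induction, $|a_j|\ge|a_k|$ for all $j\le k$, and $|b_0|\le\delta|a_0|$.

Choose $\beta\in(0,1)$ with $r^2=\delta^2(1-\beta^2)/(1-\delta^2\beta^2)$. Then

$$t=\frac{1+\delta\beta^2}{\sqrt{(1-\beta^2)(1-\delta^2\beta^2)}},\qquad c_1=\frac{(1+\delta)\beta}{1+\delta\beta^2},$$

and (4.7) gives $a_{j-1}+\beta b_{j-1}=-r^{-1}(a_j+\beta b_j)$. Consequently,

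$$|\gamma_{k+1}|=\delta|a_k|=\delta r^k|a_0+\beta b_0|\asymp\epsilon r^k.$$

The vectors $z_k,v_{k+1},v_{k+2},v_{k+3},v_{k+4}$ are orthogonal to $f_1,\dots,f_k$. Up to errors $O(1/\tau)$, they equal

$$f_{k+1},\qquad-f_{k+2},\qquad-f_{k+4},\qquad f_{k+3},\qquad-(f_{k+5}+z)/\sqrt2,$$

respectively. For large $\tau$, it follows that

$$|\alpha_j|\asymp\epsilon r^k\qquad(k+1\le j\le k+4).\tag{4.8}$$

The projection of $g_1-p$ onto $\operatorname{span}\{v_0,\dots,v_k\}$ is $\langle g_1,z_k\rangle z_k$. Hence

$$\sum_{j\le k}(\alpha_j-a_j)^2=\langle g_1,z_k\rangle^2=\big(\delta^2+O(1/\tau)\big)a_k^2<a_k^2.\tag{4.9}$$

In particular, none of $\alpha_0,\dots,\alpha_{k+4}$ vanishes.

*Step 3: the run.* For $\tilde g$, we have $B=T(I-T)^{-1}$. By (3.2) and induction, as long as no restart occurs,

$$Y_{j+1}=\operatorname{span}\{v_0,\dots,v_j\},\qquad y_{j+1}=-\alpha_jTv_j\qquad(j\le k+4).$$

The signs of the $v_j$ are irrelevant in these formulas. By (4.2), $\tau_{j+1}=1/\sigma_{j+1}\le\tau$ for $j\le k$. For $j>k$, (4.4) gives

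$$\tau_{j+1}=\frac{\sqrt{\delta^2+c_j^2\|w_{j-1}\|^2}}{\delta\,\sigma_{j+1}}.$$

By (4.5), both $\tau_{k+2}$ and $\tau_{k+3}$ are at most $\sqrt2/\sigma<\tau$. Since $c_{k+3}=0$, we also have $\tau_{k+4}=1/\sigma<\tau$. So the cycle reaches $x_{k+6}$.

For $0\le j\le k+1$, we have

$$g_{j+1}=\sum_{i>j}\gamma_if_i+\delta\sum_{i<j}(\alpha_i-a_i)f_{i+1},$$

and the last sum is $O(\epsilon r^k)$ by (4.9). In particular, $\|g_{k+2}\|\lesssim\epsilon r^k$. By (4.4) and (4.5), the norms of $Tv_{k+1},\dots,Tv_{k+4}$ have the exact orders $\tau,\tau^2,1,\tau^3$. With (4.8), this gives

$$\|g_j\|\le\|g_1\|+O(\epsilon r^k\tau^2)\quad(1\le j\le k+5),\qquad\|g_{k+5}\|\lesssim\epsilon r^k\tau^2,\qquad\|g_{k+6}\|\asymp\epsilon r^k\tau^3.\tag{4.10}$$

*Step 4: the nonlinear map.* Each $x_j$ with $j\ge1$ lies in the range of $T$, and hence in $z^\perp$. Thus $g_j=(I-N)x_j$ for $j\ge1$.

The vectors $x_0$, $g_0$ and $\epsilon v_0$ have the same component along $z$. By (4.6), $h:=(T-N)x_0$ therefore has norm at most $2\epsilon t^{-k}$, and

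$$g_0=(I-N)x_0-h,\qquad g_0-\epsilon v_0=g_1=Ng_0+h.$$

For small $c$, this implies $\|x_0\|\asymp\|g_0\|\asymp\epsilon$. Together with (4.10), it also gives, for $1\le j\le k+5$,

$$2\|x_j-x_0\|\ge\|g_0\|-\|g_j\|-\|h\|\ge(1-\delta)\|g_0\|-O(c\epsilon)\gtrsim\epsilon.$$

Hence there is a closed ball around $x_0$, of radius $\asymp\epsilon$, that contains none of $0,x_1,\dots,x_{k+5}$. Let $\chi$ be a $C^\infty$ function supported in this ball, with $\chi(x_0)=1$, $\|\chi'\|\lesssim\epsilon^{-1}$ and $\|\chi''\|\lesssim\epsilon^{-2}$. Put

$$G(x)=Nx+\chi(x)h.$$

Then $\|G'\|\le\delta+O(t^{-k})\le\xi$ for small $c$, and $\|G''\|\lesssim t^{-k}/\epsilon$. Taking $\epsilon$ to be a sufficiently large constant multiple of $t^{-k}$ makes $\|G''\|\le1$. The map $g=\mathrm{id}-G$ agrees with $\tilde g$ at $x_0,\dots,x_{k+5}$, so it produces the same iterates up to $x_{k+6}$. Now (4.3) follows from (4.10). □

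*Proof of Theorem 4.1.* Let $A$ be a large constant depending on $\xi,\kappa,M$.

If $\kappa=1$, take $\delta=\xi/2$, $k=3$ and $r=A/\tau$. Then $t\asymp\tau/A$, and Lemma 4.2 applies for large $\tau$. It gives $\|x_0\|\asymp A^3\tau^{-3}$ and $\|x_9\|\asymp A^3\|x_0\|$.

If $\Lambda(\xi,\kappa)>1$, choose $r$ with $t_\xi(r)>r^{-\kappa}$. Then $r<\xi$, because $t_\xi$ is decreasing and $t_\xi(\xi)=1$. By continuity, $t:=t_\delta(r)\ge r^{-\kappa}$ for some $\delta\in(r,\xi)$. Let $k$ be maximal with $r^k\tau^3\ge A$. Then $k=O(\log\tau)$ and $t^{-k}\le r^{k\kappa}=O(\tau^{-3\kappa})$. Lemma 4.2 again applies for large $\tau$, and gives $\|x_{k+6}\|\gtrsim A\|x_0\|$.

By (2.3), a sufficiently large $A$ gives the required growth of the residual in both cases. Statement (i) follows by taking $\kappa=1$ here and in Theorem 3.1. Statement (ii) follows by letting $\kappa$ tend to $\kappa(\xi)$ within the range allowed by each of the two bounds. □

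Lemma 4.2 also shows that the r-linear estimate (3.1) cannot be upgraded to q-linear convergence. Take $\tau$ large, $t=\tau$ and $k=D-6\ge3$. Then the error grows by a factor $\gtrsim\tau$ in a single step, although $\|x_0-x^*\|\asymp\tau^{6-D}$.

### 4.2. A conjecture on the nonlinear error term

The examples above amplify an error of size $\|g(x_0)\|^2$ committed at the oldest iterate. Such a term also appears in Theorem 5.4 of [14]. For a history beginning at $x_0$, that estimate has the form

$$\|g(x_{n+1})\|\le C_1\|g(x_n)\|^2+C_2\,d_n\|g(x_0)\|+C_3\|g(x_0)\|^2.$$

Here $d_n$ is the relative residual after $n$ steps of DIIS, started at $x_0$, for the linear equation $Jx=Jx_n-g(x_n)$. It is conjectured in [14] that $\|g(x_0)\|^2$ can be replaced by $\|g(x_0)\|\,\|g(x_n)\|$.

**Proposition 4.3.** *The conjectured estimate fails for $n=1$ and $D=2$, for any constants that stay bounded as $x_0\to x^*$. The Jacobian may be symmetric and arbitrarily close to $I$.*

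*Proof.* For $0<\delta<1$, let $g(a,b)=(a,(1-\delta)b-a^2/2)$ and $x_0=(\epsilon,0)$. Then $x_1=(0,\epsilon^2/2)$. The next step uses a single difference, so no independence condition restricts it. Its weight on $x_0$ is $\langle g_1,g_1-g_0\rangle/\|g_1-g_0\|^2=O(\epsilon^2)$. Thus

$$\|g(x_2)\|=\tfrac12\delta(1-\delta)\epsilon^2+O(\epsilon^4).$$

On the other hand, $Jx_1-g(x_1)=0$ and $x_0-Jx_0=0$, so $d_1=0$. The conjectured bound would therefore be $O(\epsilon^3)$. □

## 5. Comparison with the forward method

**Theorem 5.1.** *(Radius of the forward projected Broyden method)*

(i) *Let $\tau\ge8/\xi$ and $3\le D<\infty$. There are a smooth $g\in\mathcal F_\xi$ and a starting value with $\|g(x_0)\|=64\,\tau^{1-D}/\xi$ for which the forward method breaks down in its first cycle.*

(ii) *Under the same assumptions, there is a smooth $g\in\mathcal F_\xi$ for which the restarted forward method has a nonconstant periodic orbit through a point with this residual norm. An open set of starting values enters the orbit after finitely many steps.*

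(iii) *If $\tau\ge8/\xi$ and $D=\infty$, there is a single $g\in\mathcal F_\xi$ for which the forward method breaks down from starting values arbitrarily close to $x^*$.*

(iv) *If $\xi<1/2$, there is $c=c(\xi)>0$ such that $\varepsilon_{\rm fwd}\ge c\,\tau^{1-D}$ for all $\tau>1$ and $D<\infty$.*

*Proof.* (i) Let $n=D-1$, $\delta=\xi/4$, $t=2^{-1/n}\tau$, and

$$\epsilon=8t^{-n}/\delta=64\,\tau^{1-D}/\xi\le1.$$

Note that $1/t\le\delta\le1/4$. Use the frames (4.1) with all $\sigma_j=1/t$, and prescribe the steps

$$s_0=\epsilon v_0,\qquad s_j=\epsilon\delta(\delta/t)^{j-1}f_j\quad(1\le j\le n).$$

By (4.2), the component of $s_j$ orthogonal to $S_j$ is $\hat s_j=\epsilon(\delta/t)^jv_j$, and $\tau_j=t<\tau$ for $1\le j\le n$. For $j<n$, put

$$u_j=\hat s_j+s_{j+1}-\hat s_{j+1}=\epsilon(\delta/t)^j(v_j+\delta c_1z_j)\in S_{j+1}.$$

The map $Z:v_j\mapsto z_j$ on $S_n$ is triangular, with entries bounded by $t^{-|i-j|}$. So $\|Z\|\le4/3$, and the $u_j$ form a basis of $S_n$. For a parameter $\mu\in[0,1]$, define

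$$Tu_j=s_{j+1}\quad(j<n),\qquad Tv_n=\mu v_n.$$

Since $T(I+\delta c_1Z)v_j=\delta f_{j+1}$, the restriction of $T$ to $S_n$ has norm at most $3\delta/2<1$.

Consider $\tilde g(x)=-s_0+(I-T)(x-x_0)$. We have $(I-T)u_j=\hat s_j-\hat s_{j+1}$. For $k\le n$, the point $\bar x_k=x_0+u_0+\dots+u_{k-1}\in x_0+S_k$ therefore satisfies

$$\tilde g(\bar x_k)=-\hat s_k\perp S_k,\qquad\bar x_k-\tilde g(\bar x_k)=x_0+s_0+\dots+s_k.$$

It is the only point of $x_0+S_k$ with residual orthogonal to $S_k$, because $T$ is a contraction on $S_n$. By induction, the forward method for $\tilde g$ takes the steps $s_0,\dots,s_n$ without restarting.

Now $S_{n+1}=V$, so the next step requires a solution of

$$(I-T)(\bar x_{n+1}-\bar x_n)=\hat s_n.\tag{5.1}$$

For $\mu=1$, the range of $I-T$ is spanned by the differences $\hat s_j-\hat s_{j+1}$ and does not contain $\hat s_n$. Then $\tilde g$ has no zero, and the method breaks down.

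It remains to realize this run by a smooth contraction. Let $N=T(I-zz^T)$. Since $|\langle x,v_n\rangle|\le\|x\|/t$ for $x\perp z$, and since $\|Tz\|\le2$, we have

$$\|N\|\le\tfrac32\delta+1/t\le\tfrac52\delta,\qquad\|(T-N)s_0\|\le2\epsilon t^{-n}.$$

Place $x_0$ so that $\langle x_1,f_1\rangle=-\epsilon\delta/2$. Then $\langle x_j,f_1\rangle=\epsilon\delta/2$ for $2\le j\le n+1$. The function

$$\varphi(x)=\cos(\epsilon\delta/2)-\cos\langle x,f_1\rangle$$

vanishes at $x_1,\dots,x_{n+1}$, while

$$\varphi(x_0)=2\sin\frac{\epsilon(c_1+\delta)}2\,\sin\frac{\epsilon c_1}2\ge\frac{\epsilon^2}4.$$

Thus $w=-(T-N)s_0/\varphi(x_0)$ has norm at most $\delta$. Define

$$G(x)=x_1-\tilde g(x_1)+N(x-x_1)+\varphi(x)w.$$

Then $\|G'\|\le7\xi/8$ and $\|G''\|\le1/4$. The map $g=\mathrm{id}-G$ agrees with $\tilde g$ at $x_0$ by the choice of $w$. It agrees with $\tilde g$ at $x_1,\dots,x_{n+1}$ because $x_j-x_1\perp z$. Taking $\mu=1$ proves (i).

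(ii) Let $G_\infty(x)=x_0+\delta(x-x_0)$. Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Replace $G$ by

$$G+\chi\big(L^{-1}\log\|x-x_0\|\big)\,(G_\infty-G).$$

The difference $G_\infty-G$ grows at most linearly and has bounded derivative. Hence the bounds $7\xi/8$ and $1/4$ increase by only $O(1/L)$, uniformly in $\mu$. Fix $L$ so large that the new map is smooth in the sense of 2.1 and is unchanged near $x_0,\dots,x_{n+1}$.

For $\mu<1$, the operator $I-T$ is invertible, and (5.1) gives

$$x_{n+2}=\bar x_n+\hat s_n/(1-\mu).$$

Choose $\mu$ so close to $1$ that $\delta\|x_{n+2}-x_0\|>e^{2L}$. As $S_{n+1}=V$, the method restarts from $x_{n+2}$, and its next iterate is $G_\infty(x_{n+2})$. At both points, $g(x)=(1-\delta)(x-x_0)$. The following step therefore lands exactly on $x_0$. It is parallel to its predecessor, so the method restarts from $x_0$, and the orbit is periodic.

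The tests for $s_1,\dots,s_n$ hold strictly, and all linear systems in the first cycle are nonsingular. By continuity, all starting values near $x_0$ also lead to a restart at a point $x$ with $\delta\|x-x_0\|>e^{2L}$. From there, the method reaches $x_0$ and restarts as before.

(iii) Translate the roots of the maps from (i) to the origin, and take their orthogonal direct sum over $D=3,4,\dots$, putting $G=0$ on any remaining summand of $V$. Conditions (2.1) and (2.2) pass to the sum. A run that starts in one summand stays there, and the starting values from (i) tend to $0$.

(iv) Choose $\eta>0$ and $q$ with $(\xi+\eta)/(1-\xi-\eta)<q<1$. Let $\|g_0\|\le c\tau^{1-D}$. Suppose that a cycle has reached step $m$ with $\|g_j\|\le q^j\|g_0\|$ for $j\le m$. Then $m\le D$.

Define $F$ on $S_m$ by $Fs_j=Js_j-y_j$. By (2.4) and Lemma 2.3, $\|F\|\le C\tau^{D-1}\|g_0\|\le\eta$ for small $c$. The forward step is equivalent to

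$$\big(I-(N+F)P_m\big)s_m=-g_m.$$

It is therefore well defined, with $\|s_m\|\le\|g_m\|/(1-\xi-\eta)$. Moreover,

$$g_{m+1}=-N(I-P_m)s_m+FP_ms_m-(Js_m-y_m).$$

By (2.2), $\|g_{m+1}\|\le(\xi+\eta)\|s_m\|+C\|g_m\|^2\le q\|g_m\|$ for small $c$. Induction over steps and cycles completes the proof. □

The original algorithm of [5] keeps its Jacobian approximation at a restart, whereas Figure 2 discards it. The breakdown in (i) and (iii) occurs before the first restart. It therefore applies to the original algorithm with full steps and initial matrix $I$ as well. This does not contradict local convergence results in which the initial matrix must be sufficiently accurate in terms of $\tau$ and $D$.

## 6. Concluding remarks

The dimension-independent convergence found in [14] survives, in r-linear form, when DIIS is restarted by the test of Gay and Schnabel. It does so for every contraction factor $\xi<1$, and the radius of stable convergence has the exact exponent $3\kappa(\xi)$. For the forward method with $\tau\ge8/\xi$, the exponential dependence on the dimension is a property of the method and cannot be removed by a better analysis. Since these are worst-case results, they do not decide which method is faster on a given problem.

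Two questions remain open. Our examples for DIIS exhibit growth of the residual by any prescribed factor, and we have not shown divergence. The radius for eventual convergence, with no bound on intermediate residuals, might therefore be larger than $\varepsilon_{\rm DIIS}$. Also, the identities (3.3) rely on a history that grows until it is discarded entirely, and we do not know whether Theorem 3.1 extends to sliding windows.
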